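# Fast Carathéodory–Steinitz pruning for polynomial moments by nested dissection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive quadrature rule with $M$ nodes can be pruned to at most $N$ of its nodes without changing its moments on an $N$-dimensional function space. The standard algorithms evaluate $N$ functions at every node and perform dense linear algebra of order $N$. We show that both costs can be avoided for polynomials of bounded total degree in a fixed dimension $d\ge2$, if moments are matched to a tolerance $\varepsilon$ relative to the maximum norm on a box containing the nodes.

Our algorithm is deterministic, reads its input once, and accepts arbitrary nodes and positive weights. The following costs count real arithmetic operations and omit factors polynomial in $\log(N/\varepsilon)$. For every fixed $\delta>0$, the algorithm returns at most $(1+\delta)N$ nodes in time $O(M+N)$ and storage $O(N)$. It returns at most $N$ nodes in time $O(M+N^{3-3/d})$, which is $O(M+N^{3/2})$ in the plane. With fast matrix multiplication, the exponent of $N$ is below the matrix multiplication exponent in every dimension. The method replaces the polynomials by exactly $N$ localized functions, for which pruning can be organized as a nested dissection.

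## 1. Introduction

Positive quadrature rules on irregular domains are often produced in two steps. One first builds a large and accurate rule, by sampling or by subdividing the domain. One then removes nodes while preserving positivity and the moments of a space $V$. Carathéodory–Steinitz pruning (CSP) carries out the second step and leaves at most $N=\dim V$ of the original $M$ nodes. It is used for cut-cell finite elements [2, 17], cubature on Wiener space [14], least squares [15, 16], and rules built from random samples [3].

The difficulty is cost. The streaming algorithm of Bělík, Chan and Narayan [2] uses $O(MN^2)$ operations and $O(N^2)$ storage. Recombination [14, 18] uses $O(MN+N^3\log(M/N))$ operations, and fast matrix multiplication can replace $N^3$ by $N^\omega$. These methods treat $V$ as an arbitrary space. In most of the applications above $V$ is a polynomial space, yet its Vandermonde matrix is dense, and positivity dictates which nodes may be eliminated. It is therefore not evident that the structure behind fast polynomial transforms can be used.

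We show that it can. Let $V$ be the polynomials of bounded total degree in $d\ge2$ variables, with $d$ fixed, and let the nodes lie in $[-1,1]^d$. We require moments to be accurate to $\varepsilon$ relative to the maximum norm on this cube. The notation $\widetilde O$ hides powers of $\log(N/\varepsilon)$.

First, pruning to $(1+\delta)N$ nodes takes $\widetilde O(M+N)$ operations and $\widetilde O(N)$ storage for each fixed $\delta>0$. Both bounds are within logarithmic factors of the cost of reading the input and holding the output. If the nodes lie in a fixed closed set $\Omega$ and $\varepsilon=N^{-a}$ with $a>1$ fixed, the same cost yields $(\rho(\Omega)+o(1))N$ nodes, where $\rho$ is the product arcsine measure. This count is asymptotically optimal in the worst case when $\partial\Omega$ has measure zero.

Second, pruning all the way to $N$ nodes takes
$$\widetilde O\big(M+N^{\omega-(2\omega-3)/d}\big)$$
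operations. In the plane this is $\widetilde O(M+N^{3/2})$, attained with $\widetilde O(N)$ storage and without fast matrix multiplication. Both statements follow from Theorem 5.1. To our knowledge, no earlier algorithm reaches these node counts for arbitrary inputs at a cost below $MN+N^\omega$.

The earlier algorithms are exact and apply to every $V$, whereas ours uses the tolerance $\varepsilon$ and the polynomial structure. Our results are operation counts in exact arithmetic. We give neither a rounding error analysis nor numerical experiments.

## 2. Background

Boldface letters denote vectors and matrices, and $\mathbf A_{P*}$ consists of the rows of $\mathbf A$ indexed by $P$. The mass of a positive measure $\mu$ is $|\mu|$. Arithmetic operations, comparisons, rounding to an integer, and evaluations of $\sin$, $\cos$ and $\arccos$ have unit cost. Storage is counted in real numbers.

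We fix $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. Inverses and bases of kernels of matrices with dimensions $O(k)$ then have the same cost [6, 11]. The value $\omega=3$ corresponds to classical linear algebra, and $\omega=2.372$ is admissible [19]. Implied constants may depend on $d$ and $\omega$.

### 2.1. Positive quadrature rules for polynomial spaces

Let $X=[-1,1]^d$, and let $n\ge2$ be a power of two. Let $A\subset\{0,\dots,n-1\}^d$ be a nonempty *lower set*, meaning that $\alpha\in A$ and $0\le\beta\le\alpha$ imply $\beta\in A$. We set
$$V=\operatorname{span}\{x^\alpha:\alpha\in A\}=\operatorname{span}\{T_\alpha:\alpha\in A\},\qquad N=|A|,$$
where $T_\alpha$ is a product of Chebyshev polynomials. The input is $\mu=\sum_{m=1}^M w_m\delta_{x_m}$ with $x_m\in X$ and $w_m>0$.

**Definition 2.1.** Let $0<\varepsilon<1$. An *$\varepsilon$-pruning* of $\mu$ is a positive measure $\nu$ with $\operatorname{supp}\nu\subset\operatorname{supp}\mu$ and
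$$\Big|\int f\,d\mu-\int f\,d\nu\Big|\le\varepsilon\,|\mu|\,\|f\|_X\qquad\text{for all } f\in V,\tag{1}$$
where $\|\cdot\|_X$ is the maximum norm on $X$.

For every continuous $g$ on $X$, applying (1) to the constant $1$ and to a best approximation of $g$ gives
$$\Big|\int g\,d\mu-\int g\,d\nu\Big|\le|\mu|\Big(2\min_{f\in V}\|g-f\|_X+3\varepsilon\|g\|_X\Big).$$
This is the usual estimate for an exact positive rule, plus a term of order $\varepsilon$. Condition (1) does not give relative accuracy for polynomials that are far smaller on $\operatorname{supp}\mu$ than on $X$.

We work in the coordinates $t\in[0,1]^d$ defined by $x_i=\cos\pi t_i$, in which $T_\alpha=\prod_i\cos\pi\alpha_it_i$. Lebesgue measure in $t$ corresponds to the arcsine probability measure $\rho$ on $X$. We put $\lambda=\log(n/\varepsilon)$, and from now on $\widetilde O$ hides powers of $\lambda$. Let $p$ be the least power of two with
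$$2^p\ge 2^{2d+4}n^{d+3}/\varepsilon,\qquad\text{and set}\qquad \eta=n^22^{-p},\quad \zeta=2^d\eta.\tag{2}$$
Thus $8\le p=O(\lambda)$ and $\eta\le1$.

### 2.2. The Carathéodory–Steinitz construction

For a finite family $\mathcal G$ of functions and a list of nodes, let $\mathbf V_{\mathcal G}$ be the matrix of their values, with one row per node. A vector $\mathbf z$ *annihilates* $\mathcal G$ if $\mathbf V_{\mathcal G}^T\mathbf z=\mathbf 0$. A CSP step moves the weights along such a vector until one weight vanishes.

We need a block form of this step in which the kernel vectors are only partly explicit. Its recursion is that of block LU factorization [6].

**Lemma 2.2.** *Let $\mathbf w\in\mathbb R^m$ be nonnegative, and let $\mathbf B\in\mathbb R^{m\times m'}$ and $\mathbf Y\in\mathbb R^{m'\times k}$ satisfy $\operatorname{rank}\mathbf{BY}=k$. Suppose that $\mathbf Y$ is stored, and that applying $\mathbf B$ or $\mathbf B^T$ to a vector costs at most $c\ge m+m'$. Then one can compute a set $P$ of $k$ indices, the matrix $\mathbf B_{P*}$, and a vector $\mathbf w'\ge\mathbf 0$ such that*
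$$\mathbf w'-\mathbf w\in\operatorname{range}(\mathbf{BY}),\qquad \mathbf w'_P=\mathbf 0,\qquad \mathbf B_{P*}\mathbf Y\text{ is invertible}.$$
*This takes $O(kc+m'k^{\omega-1})$ operations and $O(m+m'k)$ additional storage.*

*Proof.* If $k=1$, let $\mathbf z=\mathbf{BY}$ and choose $i$ minimizing $w_i/|z_i|$ among the indices with $z_i\ne0$. Take $P=\{i\}$ and $\mathbf w'=\mathbf w-(w_i/z_i)\mathbf z$. One product with $\mathbf B^T$ gives row $i$ of $\mathbf B$.

If $k>1$, split $\mathbf Y=[\mathbf Y_1\ \mathbf Y_2]$ into two nearly equal parts. Recursion on $(\mathbf w,\mathbf Y_1)$ gives $P_1$ and weights $\mathbf w_1$. Form
$$\mathbf Y_2'=\mathbf Y_2-\mathbf Y_1(\mathbf B_{P_1*}\mathbf Y_1)^{-1}\mathbf B_{P_1*}\mathbf Y_2.$$
The matrix $\mathbf{BY}_2'$ has full column rank, and its rows in $P_1$ vanish. Recursion on $(\mathbf w_1,\mathbf Y_2')$ therefore gives a set $P_2$ disjoint from $P_1$, and weights that vanish on $P=P_1\cup P_2$. The matrix $\mathbf B_{P*}[\mathbf Y_1\ \mathbf Y_2']$ is block triangular with invertible diagonal blocks, so $\mathbf B_{P*}\mathbf Y$ is invertible.

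Since $k\le m'$, forming $\mathbf Y_2'$ costs $O(m'k^{\omega-1})$. These costs, and the storage, decrease geometrically with the depth of the recursion. The $k$ base cases cost $O(kc)$. ∎

We also use the GSCSP algorithm of [2]. For a space of dimension $k$, it reads a positive rule once and returns a positive subrule with at most $k$ nodes and the same moments. Apart from evaluating the basis, it uses $O(k^2)$ storage and an amortized $O(k^2)$ operations per node.

### 2.3. Alternative algorithms and related work

Pruning can also be done by non-negative least squares or linear programming [16]. Potter [17] surveys these methods and gives a simplified Steinitz elimination. Fast matrix multiplication was applied to the computation of basic solutions by Beling and Megiddo [4]. Lemma 2.2 with $\mathbf B=\mathbf I$, combined with the clustering of [14, 15, 18], gives $O(MN+N^\omega\log M)$ for general $V$, and we regard this as the bound to beat. Pruning small patches separately, as in our streaming stage, goes back at least to Litterer and Lyons [14].

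Several other ingredients come from the literature on fast algorithms.

- Nested dissection is due to George [10]. It is used within interior point methods for separable linear programs in [8].
- Our univariate functions are an interpolatory variant of the wavelet-like bases of [1]. They rely on the Cauchy structure of interpolation kernels, which is exploited in [9, 20].
- Counting localized functions by a volume term and a surface term follows Landau [13]. Israel and Mayeli [12] obtain such counts from Whitney decompositions and wave packets.
- Our treatment of indices near the boundary of $A$ uses the low-rank approximation behind butterfly algorithms [7].

What we add is a localized family with exactly $N$ members, and an elimination scheme for it that keeps the weights nonnegative while all dense matrices stay of surface size.

## 3. Localized moment conditions

Dyadic subintervals of $[0,1]$ are half-open, except that the last one of each length contains $1$. For $L\in\{1,2,4,\dots,n\}$, a *cube of level $L$* is a product of dyadic intervals of length $L/n$. Cubes of level $1$ are *leaves*. Every other cube has $2^d$ *children* of half its side length.

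### 3.1. One variable

We first localize a band of $s$ consecutive Chebyshev polynomials. Put $b=54\,p\log_2n$.

**Lemma 3.1.** *Let $a\ge0$ be an integer, let $s\le n$ be a power of two, and let $\tau_j=(j+\frac12)/s$ for $0\le j<s$. There are functions $\psi_0,\dots,\psi_{s-1}$ on $[0,1]$ and closed intervals $R_j\subset[0,1]$ with the following properties.*

1. *The function $\psi_j$ vanishes outside $R_j$, and $\tau_j\in R_j$.*
2. *No point lies in more than $b$ of the intervals $R_j$.*
3. *For $a\le k<a+s$, the function $\cos\pi kt$ is within uniform distance $\eta$ of $\operatorname{span}\{\psi_j\}$.*
4. *A value $\psi_j(t)$ costs $\widetilde O(1)$ operations. If $I$ is dyadic and $|I|\ge1/s$, the indices with $R_j\cap I\neq\emptyset$ can be listed in $\widetilde O(s|I|)$ operations.*

The construction is given in Appendix A.

### 3.2. Several variables

A *block of side $s$* is a set $a+\{0,\dots,s-1\}^d\subset\{0,\dots,n-1\}^d$, where $s$ is a power of two that divides every entry of the corner $a$. A block is *mixed* if it meets $A$ without being contained in $A$. It is *maximal* if it is contained in $A$ and no larger block containing it is. The maximal blocks partition $A$. All mixed and maximal blocks can be listed in $O(n^d)$ operations.

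For a maximal block with corner $a$ and side $s$, apply Lemma 3.1 to $(a_i,s)$ in each variable and form the $s^d$ tensor products. Each product $\psi$ vanishes outside a box $R(\psi)$, the product of the corresponding intervals. Over all maximal blocks this gives a family $\Psi$ of exactly $N$ functions.

Let $Q$ have level $L$, and put $\sigma=n/L$. Let $\Psi_\sigma\subset\Psi$ be the part that comes from maximal blocks of side at least $\sigma$. We attach three families to $Q$.

- The *interior* family $\mathcal I(Q)$ consists of the $\psi\in\Psi_\sigma$ with $R(\psi)\subset Q$. It contains $\mathcal I(Q')$ for each child $Q'$.
- The *new* family $\mathcal N(Q)$ consists of the members of $\mathcal I(Q)$ that are interior to no child. For a leaf, $\mathcal N(Q)=\mathcal I(Q)$.
- The *front* $\mathcal F(Q)$ contains the $\psi\in\Psi_\sigma$ for which $R(\psi)$ meets $Q$ but is not contained in $Q$. For each mixed block of side $\sigma$ and corner $a$, it also contains the $(2p)^d$ products whose $i$th factor is one of
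$$t_i^r\cos\pi a_it_i,\qquad t_i^r\sin\pi a_it_i,\qquad 0\le r<p.\tag{3}$$

**Proposition 3.2.** *There is a number $F=O(\lambda^{2d+1})$ such that every cube $Q$ of level $L$ has the following properties.*

1. *For each $\alpha\in A$, some function in $\operatorname{span}(\mathcal I(Q)\cup\mathcal F(Q))$ is within $\zeta$ of $T_\alpha$ on $Q$. If $Q$ is a leaf, then so is some polynomial of degree less than $p$ in each $t_i$.*
2. *$|\mathcal I(Q)|\le N(L/n)^d$ and $|\mathcal N(Q)|+|\mathcal F(Q)|\le FL^{d-1}$.*
3. *If $L=n$, then $\mathcal F(Q)$ is empty.*
4. *The families can be listed in $\widetilde O(L^d)$ operations, and each member can be evaluated at a point in $\widetilde O(1)$ operations.*

See Appendix B for the proof. The third property is what allows the algorithm to finish with at most $N$ nodes and no lower-order excess.

## 4. Kernel vector computations through nested dissection

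### 4.1. The streaming stage: $O(\lambda^{2d})$ operations per node

Each incoming node is sent to the leaf that contains it. Every leaf runs its own copy of GSCSP for the $p^d$-dimensional space of polynomials of degree less than $p$ in each $t_i$. When the stream ends, each leaf holds at most $p^d$ nodes.

From this point on, vectors associated with a cube $Q$ of level $L$ are indexed by the surviving nodes in $Q$, of which there are at most $(pL)^d$. A node that is removed later keeps its index and has weight zero.

### 4.2. The dissection stage: dense matrices of order $\widetilde O(L^{d-1})$

Cubes are processed from the leaves upward. Processing $Q$ produces a set $S_Q$ of retained nodes and a matrix $\mathbf Z_Q$. The columns of $\mathbf Z_Q$ describe all changes of the weights on $S_Q$ that preserve the interior moments.

If $Q$ has children $Q'$, let $S_Q^0=\bigcup S_{Q'}$, and let $\mathbf E_Q$ be block diagonal with blocks $\mathbf Z_{Q'}$. If $Q$ is a leaf, let $S_Q^0$ consist of all its nodes, and let $\mathbf E_Q=\mathbf I$.

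**Algorithm 1** (NDCSP: nested dissection Carathéodory–Steinitz pruning).

*Input:* the stream $(x_m,w_m)$, the set $A$, the tolerance $\varepsilon$, and a power of two $L_*\le n$.

1. Run the streaming stage.
2. For $L=1,2,4,\dots,L_*$, and for each cube $Q$ of level $L$:
   - (a) Form $\mathbf H_1=\mathbf V_{\mathcal N(Q)}^T\mathbf E_Q$ and $\mathbf H_2=\mathbf V_{\mathcal F(Q)}^T\mathbf E_Q$.
   - (b) Compute a basis $\mathbf Y$ of $\ker\mathbf H_1\cap\ker\mathbf H_2$.
   - (c) Update the weights in $Q$ by Lemma 2.2, using the kernel vectors $\mathbf E_Q\mathbf Y$. Let $P$ be the resulting index set, which is empty if $\mathbf Y$ is. Put $S_Q=S_Q^0\setminus P$.
   - (d) Compute and store a basis $\mathbf G_Q$ of $\ker\mathbf H_1\cap\ker(\mathbf E_Q)_{P*}$. This defines $\mathbf Z_Q=\mathbf E_Q\mathbf G_Q$.
3. Return the nodes of positive weight, with their weights.

Neither $\mathbf E_Q$ nor $\mathbf Z_Q$ is ever formed. Let $\mathbf G^{(h)}$ be block diagonal with blocks $\mathbf G_{Q'}$, where $Q'$ runs over the subcubes of $Q$ of level $h$. Unrolling the definitions gives the factorization that we use instead:
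$$\mathbf E_Q=\mathbf G^{(1)}\mathbf G^{(2)}\mathbf G^{(4)}\cdots\mathbf G^{(L/2)}.\tag{4}$$

The next lemma shows that pruning at each level keeps these factors small, however the nodes are placed.

**Lemma 4.1.** *Processing $Q$ keeps the weights nonnegative and preserves their moments on $\mathcal I(Q)\cup\mathcal F(Q)$. Afterwards:*

1. *the weights in $Q$ vanish outside $S_Q$;*
2. *the columns of $\mathbf Z_Q$ are a basis of the vectors that are supported in $S_Q$ and annihilate $\mathcal I(Q)$;*
3. *no nonzero vector supported in $S_Q$ annihilates $\mathcal I(Q)\cup\mathcal F(Q)$.*

*In particular, $\mathbf Z_Q$ has at most $|\mathcal F(Q)|$ columns, and $|S_Q|\le|\mathcal I(Q)|+|\mathcal F(Q)|$.*

*Proof.* We use induction on the level. The interior functions of a child vanish outside that child. Hence the columns of $\mathbf E_Q$ are a basis of the vectors supported in $S_Q^0$ that annihilate $\mathcal I(Q)\setminus\mathcal N(Q)$. This also holds for a leaf.

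It follows that the columns of $\mathbf E_Q\mathbf Y$ are a basis of the vectors supported in $S_Q^0$ that annihilate $\mathcal I(Q)\cup\mathcal F(Q)$. Lemma 2.2 now gives nonnegativity, preservation of the moments, and assertion 1.

A vector is supported in $S_Q$ and annihilates $\mathcal I(Q)$ exactly when it equals $\mathbf E_Q\mathbf y$ with $\mathbf H_1\mathbf y=\mathbf 0$ and $(\mathbf E_Q)_{P*}\mathbf y=\mathbf 0$. This is assertion 2. If the vector also annihilates $\mathcal F(Q)$, then $\mathbf y\in\operatorname{range}\mathbf Y$. Since $(\mathbf E_Q)_{P*}\mathbf Y$ is invertible, $\mathbf y=\mathbf 0$. This proves assertion 3, and the two bounds follow by counting dimensions. ∎

## 5. Accuracy and complexity

### 5.1. The main result

Define $\gamma=3+\omega(d-2)$.

**Theorem 5.1** (NDCSP accuracy and complexity). *Fix $d\ge2$, and let $A,n,N,\mu,\varepsilon$ be as in Section 2.1. Let $L_*\le n$ be a power of two, and let $\kappa\le1$ be the fraction of cubes of level $L_*$ that contain a node of $\mu$. Algorithm 1 reads $\mu$ once and returns an $\varepsilon$-pruning $\nu$ with*
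$$|\operatorname{supp}\nu|\le\kappa\Big(N+\frac{F\,n^d}{L_*}\Big),\qquad F=O(\lambda^{2d+1}).\tag{5}$$
*If $L_*=n$, then $|\operatorname{supp}\nu|\le N$. The algorithm can be implemented with*
$$O(M\lambda^{2d})+\widetilde O\big(n^dL_*^{\gamma-d}\big)\ \text{ operations and }\ \widetilde O\big(n^dL_*^{d+1-\omega}\big)\ \text{ storage}.$$

The proof is in Appendix C. No separation, unisolvence or conditioning is assumed of the nodes, and none of the bounds depends on the weights.

### 5.2. Consequences for total degree spaces

**Assumption 5.2.** There is a fixed $c_0>0$ with $N\ge c_0n^d$. Implied constants may now depend on $c_0$.

For total degree $r\ge1$, take $n$ to be the least power of two exceeding $r$. The assumption then holds with $c_0=1/(2^dd!)$. It also holds for tensor product spaces, and for the sets $\{\alpha:\|\alpha\|_q\le r\}$ with fixed $q>0$. It fails for hyperbolic crosses.

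**Corollary 5.3.** *Under Assumption 5.2, an $\varepsilon$-pruning can be computed in one pass with either of the following guarantees:*

1. *at most $N$ nodes, in $\widetilde O(M+N^{\omega-(2\omega-3)/d})$ operations and $\widetilde O(N^{2-(\omega-1)/d})$ storage;*
2. *for any $0<\delta\le1$, at most $(1+\delta)N$ nodes, in $\widetilde O(M+N\delta^{3-2d})$ operations and $\widetilde O(N\delta^{2-d})$ storage.*

*Proof.* For the first statement take $L_*=n$. For the second take $\omega=3$, and let $L_*$ be the least power of two that is at least $\min\{n,F/(c_0\delta)\}$. ∎

Table 1 compares these bounds with earlier ones. For $d=3$, the exponent of $N$ in the first statement is $2$ with classical linear algebra, and less than $1.8$ with $\omega=2.372$.

| Algorithm | Nodes | Runtime | Storage |
|---|---|---|---|
| GSCSP [2] | $N$ | $MN^2$ | $N^2$ |
| Recombination [14, 18] | $N$ | $MN+N^3$ | at least $N^2$ |
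| Recombination, fast multiplication | $N$ | $MN+N^\omega$ | at least $N^2$ |
| NDCSP | $N$ | $M+N^{3-3/d}$ | $N^{2-2/d}$ |
| NDCSP, fast multiplication | $N$ | $M+N^{\omega-(2\omega-3)/d}$ | $N^{2-(\omega-1)/d}$ |
| NDCSP stopped early, $\delta$ fixed | $(1+\delta)N$ | $M+N$ | $N$ |

*Table 1. Costs up to logarithmic factors. The first three methods are exact for general $V$. The last three compute $\varepsilon$-prunings under Assumption 5.2.*

When the measure occupies only part of the cube, as it does for a cut cell, the nearly linear algorithm uses fewer nodes, and its count cannot be improved.

**Corollary 5.4.** *Fix a closed set $\Omega\subset X$ and a number $a>1$. Let $n\to\infty$ under Assumption 5.2, with $\varepsilon=N^{-a}$.*

1. *For every $\mu$ supported in $\Omega$, an $\varepsilon$-pruning with at most $(\rho(\Omega)+o(1))N$ nodes can be computed in one pass, with $\widetilde O(M+N)$ operations and $\widetilde O(N)$ storage. The term $o(1)$ is independent of $\mu$. If $\Omega\ne X$, the count is below $N$ for all large $n$.*
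2. *If $\rho(\partial\Omega)=0$, there are measures supported in $\Omega$ for which every $\varepsilon$-pruning has at least $(\rho(\Omega)-o(1))N$ nodes.*

*Proof.* Here $\lambda\asymp\log n$. Let $L_*$ be the least power of two that is at least $\lambda^{2d+2}$, so that $F/L_*\to0$ and $L_*/n\to0$. In the coordinates $t$, every occupied cube lies within distance $\sqrt d\,L_*/n$ of the closed set $\Omega$. Hence $\kappa\le\rho(\Omega)+o(1)$, and Theorem 5.1 applies. A proper closed subset of $X$ has $\rho(\Omega)<1$. This proves the first statement.

For the second, let $\xi_1,\dots,\xi_N\in X$ be Fekete points, that is, maximizers of $|\det(T_\alpha(\xi_i))|$. By Cramer's rule, their Lagrange polynomials in $V$ have norm $1$ on $X$. Put equal weights on any nonempty subset of these points. Omitting one of its points causes an error of at least $|\mu|/N>\varepsilon|\mu|$ on the corresponding Lagrange polynomial. Every $\varepsilon$-pruning therefore retains the whole subset.

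Apply this observation and the first statement to the Fekete points in $\Omega'=\overline{X\setminus\Omega}$. There are at most $(\rho(\Omega')+o(1))N=(1-\rho(\Omega)+o(1))N$ of them. So at least $(\rho(\Omega)-o(1))N$ Fekete points lie in $\Omega$, and equal weights on these give the required measure. ∎

For total degree spaces, the count of Fekete points in the last step also follows from their known equidistribution [5].

## 6. Conclusion

For total degree polynomial moments in a fixed dimension, matched to a tolerance on a bounding box, positive quadrature rules can be compressed to within a factor $1+\delta$ of the Carathéodory count in nearly linear time and storage. The count $N$ itself is reached at the classical nested dissection cost $N^{3-3/d}$, up to logarithms. The powers of $\lambda$ in our bounds are large and have not been optimized, so we claim no advantage at small degrees.

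We do not know whether the count $N$ can be reached in nearly linear time for every measure on the full cube. For $N+1$ equally weighted nodes, such an algorithm would produce an approximate kernel vector of an arbitrary multivariate Vandermonde matrix at that cost. We have also not treated the stronger requirement in which $\|f\|_X$ in (1) is replaced by the maximum of $|f|$ over $\operatorname{supp}\mu$. A finite precision version of Algorithm 1 is a third direction for future work.

## Appendix A. Proof of Lemma 3.1: localization of a band

**A basis with Cauchy structure.** For $0\le j<s$, define
$$D_j(t)=\frac1s\Big(\cos\pi at+2\sum_{m=1}^{s-1}\cos(\pi m\tau_j)\cos\pi(a+m)t\Big).$$
Discrete orthogonality of the cosines on the grid $\tau_j$ gives
$$\cos\pi(a+m)t=\sum_{j=0}^{s-1}\cos(\pi m\tau_j)D_j(t),\qquad0\le m<s.\tag{6}$$

Put $u_m=\cos\pi m\tau_j$, $v_m=\cos\pi(a+m)t$ and $W_m=u_mv_{m+1}-u_{m+1}v_m$. The three-term recurrence gives
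$$2(\cos\pi t-\cos\pi\tau_j)u_mv_m=W_m-W_{m-1}.$$
Summing, we obtain $s(\cos\pi t-\cos\pi\tau_j)D_j(t)=W_{s-1}-\frac12(W_0+W_{-1})$. Moreover,
$$u_s=0,\qquad u_{s-1}=(-1)^j\sin\pi\tau_j,\qquad W_0+W_{-1}=-2\sin\pi at\,\sin\pi t.$$
Hence $D_j(t)=K_\pm(t,\tau_j)$, with the sign $(-1)^j$, where
$$K_\pm(t,\tau)=\frac{\pm\sin\pi\tau\,\cos\pi(a+s)t+\sin\pi at\,\sin\pi t}{s(\cos\pi t-\cos\pi\tau)}.\tag{7}$$
At $t=\tau_j$ the value is given by l'Hôpital's rule. Thus $D_j(t)$ costs $O(1)$ operations.

With $\theta_\pm=\pi(\tau\pm t)/2$, we have
$$\frac{\sin\pi\tau}{\cos\pi t-\cos\pi\tau}=\frac{\cot\theta_-+\cot\theta_+}2,\qquad\frac{\sin\pi t}{\cos\pi t-\cos\pi\tau}=\frac{\cot\theta_--\cot\theta_+}2.$$
So $K_\pm$ is a combination of $\cot\theta_-$ and $\cot\theta_+$ whose coefficients are independent of $\tau$ and bounded by $1/s$.

For distinct $t,\tau\in[0,1]$, both $z=\tau-t$ and $z=\tau+t$ are at distance at least $\Delta=|\tau-t|\le1$ from $2\mathbb Z$. The expansion $\cot(\pi z/2)=\frac2\pi\sum_k(z-2k)^{-1}$ bounds the $p$th derivative of this function at such $z$ by
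$$\frac2\pi\,p!\cdot2\sum_{k\ge0}(\Delta+2k)^{-p-1}\le\frac{4\,p!}{\pi\Delta^{p+1}}\sum_{k\ge0}(1+2k)^{-2}=\frac{\pi\,p!}{2\Delta^{p+1}}.$$
Therefore
$$|\partial_\tau^pK_\pm(t,\tau)|\le\frac{\pi\,p!}{s\,|\tau-t|^{p+1}}.\tag{8}$$

**The localized functions.** If $s\le2p$, take $\psi_j=D_j$ and $R_j=[0,1]$. All four assertions are then immediate, so assume $s>2p$.

For a dyadic interval $J$ with $|J|\ge2p/s$, let $q=s|J|/p$, which is an even integer, and set
$$\Gamma(J)=\{j:\tau_j\in J,\ j\equiv0\text{ or }1\pmod q\}.$$
This set has $p$ even and $p$ odd indices. The points $\tau_j$ of each parity are equally spaced with spacing $|J|/p$. At the shortest length, $\Gamma(J)$ contains every index with $\tau_j\in J$. At any other length, $\Gamma(J)\subset\Gamma(J')\cup\Gamma(J'')$, where $J'$ and $J''$ are the halves of $J$.

For $i\in\Gamma(J)$, let $l_i^J$ be the Lagrange polynomial of degree $p-1$ for $\tau_i$ among the points of $\Gamma(J)$ with the parity of $i$. For $\tau_j\in J$, define
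$$D_j^J=\sum_{i\in\Gamma(J),\ i\equiv j\ (\mathrm{mod}\ 2)}l_i^J(\tau_j)\,D_i.$$
The absolute values of the coefficients in this sum add up to at most
$$\sum_{i=0}^{p-1}\frac{p^{p-1}}{i!\,(p-1-i)!}=\frac{(2p)^{p-1}}{(p-1)!}\le(2e)^p\le6^p.\tag{9}$$

If $j\in\Gamma([0,1])$, put $\varphi_j=D_j$ and $R_j=[0,1]$. Otherwise, let $J_j$ be the shortest dyadic interval of length at least $2p/s$ with $\tau_j\in J_j$ and $j\notin\Gamma(J_j)$, and put
$$\varphi_j=D_j-D_j^{J_j},\qquad R_j=\{t\in[0,1]:\operatorname{dist}(t,J_j)\le12|J_j|\}.$$
In both cases, $\psi_j$ equals $\varphi_j$ on $R_j$ and is zero elsewhere. Assertion 1 holds by construction.

**Assertions 2 and 4.** Each dyadic $J$ of length at least $4p/s$ equals $J_j$ for exactly $2p$ indices, namely those in $(\Gamma(J')\cup\Gamma(J''))\setminus\Gamma(J)$. A point is within distance $12|J|$ of at most $26$ dyadic intervals $J$ of a given length, and at most $\log_2n$ lengths occur. So a point lies in at most $52p\log_2n+2p\le b$ of the $R_j$.

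For each length, only $O(1+|I|/|J|)$ intervals $J$ lie within $12|J|$ of $I$. Enumerating them lists the required indices in $\widetilde O(s|I|)$ operations. By (7), a value of $\psi_j$ costs $O(p^2)$.

**Assertion 3.** For $t\notin R_j$, the number $\varphi_j(t)$ is the error at $\tau_j$ in interpolating $K_\pm(t,\cdot)$ at $p$ points of $J_j$. The interpolation remainder formula and (8) give
$$\|\varphi_j-\psi_j\|_\infty\le\frac{\pi|J_j|^p}{s(12|J_j|)^{p+1}}\le12^{-p}.\tag{10}$$

It remains to expand the cosines in the $\varphi_j$. Let $\tau_j\in J$ with $2p/s\le|J|<1$, and let $J^+$ be the dyadic parent of $J$. Interpolation at $p$ points reproduces the polynomials $l_k^{J^+}$, so
$$D_j^J-D_j^{J^+}=\sum_{i\in\Gamma(J),\ i\equiv j\ (\mathrm{mod}\ 2)}l_i^J(\tau_j)\,\big(D_i-D_i^{J^+}\big).$$
Here $D_i-D_i^{J^+}$ is zero if $i\in\Gamma(J^+)$, and equals $\varphi_i$ otherwise. For the shortest $J$ we have $D_j^J=D_j$. For $J=[0,1]$, the function $D_j^J$ is by definition a combination of the $\varphi_i$.

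Telescoping over the at most $s$ lengths and using (9), we express $D_j$ through the $\varphi_i$ with coefficients of absolute sum at most $s6^p$. By (6), each cosine in the band has such an expression with absolute sum at most $s^26^p$. By (10), replacing every $\varphi_i$ by $\psi_i$ changes it by at most $s^26^p12^{-p}\le\eta$. ∎

## Appendix B. Proof of Proposition 3.2: the local families

**Assertion 1.** If each of the $d$ cosine factors of $T_\alpha$ is approximated within $\eta\le1$, then the product is approximated within $(1+\eta)^d-1\le\zeta$. Consider the block of side $\sigma$ that contains $\alpha$.

Suppose that this block is contained in $A$. Then $\alpha$ lies in a maximal block of side at least $\sigma$, and Lemma 3.1 gives an approximation from $\operatorname{span}\Psi_\sigma$. Members of $\Psi_\sigma$ whose boxes miss $Q$ vanish on $Q$. All other members belong to $\mathcal I(Q)\cup\mathcal F(Q)$.

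Otherwise the block is mixed. Let $a$ be its corner and $c$ the center of $Q$, and write $\alpha_i=a_i+m$ with $0\le m<\sigma$. Then
$$\cos\pi\alpha_it_i=\operatorname{Re}\big(e^{\mathrm i\pi a_it_i}\,e^{\mathrm i\pi mc_i}\,e^{\mathrm i\pi m(t_i-c_i)}\big),$$
and $|\pi m(t_i-c_i)|\le\pi/2$ on $Q$. Replace the last exponential by its Taylor polynomial of degree $p-1$. The result is a combination of the functions (3). Its error is at most $(\pi/2)^p/p!\le2^{-p}\le\eta$, since $p\ge8$.

For a leaf we have $\sigma=n$. The same Taylor argument then applies to every $\alpha\in A$ with $a=0$, and it produces a polynomial in $t$.

**Assertion 2.** We first count blocks. The largest corner of a mixed block is outside $A$, because $A$ is a lower set. Hence the translates of a mixed block of side $s$ by positive multiples of $s(1,\dots,1)$ miss $A$. Each diagonal of the grid of blocks thus contains at most one mixed block, and there are at most $d(n/s)^{d-1}$ mixed blocks of side $s$. A maximal block of side $s<n$ lies in a mixed block of side $2s$. So the number of maximal blocks of any side $s\le n$ is at most
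$$2d(n/s)^{d-1}.\tag{11}$$

Consider a maximal block of side $s\ge\sigma$. If one of its functions has $R(\psi)\subset Q$, then the associated grid point $(\tau_{j_1},\dots,\tau_{j_d})$ lies in $Q$. There are $(s/\sigma)^d$ such points. Summing over blocks gives $|\mathcal I(Q)|\le N/\sigma^d=N(L/n)^d$.

Every member of $\mathcal N(Q)\cup\mathcal F(Q)$ is of at least one of three kinds.

- *Products of the functions (3).* There are at most $d(2p)^dL^{d-1}$ of these.
- *Interior functions from maximal blocks of side exactly $\sigma$.* Each such block contributes at most one, so by (11) there are at most $2dL^{d-1}$.
- *Functions in $\Psi_\sigma$ whose box meets $Q$ but lies in none of the $2^d$ dyadic subcubes of half its side.*

For the third kind, write $Q=\prod I_i$ and fix a maximal block of side $s\ge\sigma$. In some coordinate $i$, the interval $R_{j_i}$ contains an endpoint or the midpoint of $I_i$. This leaves at most $3b$ choices of $j_i$. In each other coordinate $k$, either $\tau_{j_k}\in I_k$ or $R_{j_k}$ contains an endpoint of $I_k$. This leaves at most $s/\sigma+2b\le3bs/\sigma$ choices.

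The block therefore contributes at most $d(3b)^d(s/\sigma)^{d-1}$ functions. Multiplying by (11) and summing over $s$ gives at most $2d^2(3b)^d(1+\log_2n)L^{d-1}$. Since $b=O(\lambda^2)$, the three kinds total $O(\lambda^{2d+1}L^{d-1})$.

**Assertions 3 and 4.** If $L=n$, then $Q=[0,1]^d$ contains every box, and no block of side $\sigma=1$ is mixed. So the front is empty.

By Lemma 3.1, the functions of a maximal block of side $s\ge\sigma$ whose boxes meet $Q$ can be listed in $\widetilde O((s/\sigma)^d)$ operations. The sum over blocks is $\widetilde O(L^d)$. Each listed function can be classified or evaluated in $\widetilde O(1)$ operations, and the products of (3) are explicit. ∎

## Appendix C. Proof of Theorem 5.1: accuracy and complexity of NDCSP

**Number of nodes.** By Lemma 4.1, the output is positive and supported on input nodes. By the same lemma and Proposition 3.2, each of the $\kappa(n/L_*)^d$ occupied cubes of level $L_*$ retains at most $N(L_*/n)^d+FL_*^{d-1}$ nodes. This gives (5). If $L_*=n$, the front is empty and at most $N$ nodes remain.

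**Accuracy.** Regard the streaming stage, and each level of the dissection, as one step. There are at most $2+\log_2n\le2n$ steps.

Suppose that a step takes $\nu_1$ to $\nu_2$. In each cube of that step, it preserves exactly the moments of a space that approximates every $T_\alpha$, $\alpha\in A$, within $\zeta$. Summing over the cubes gives
$$\Big|\int T_\alpha\,d\nu_1-\int T_\alpha\,d\nu_2\Big|\le\zeta\,(|\nu_1|+|\nu_2|).\tag{12}$$
By (2), $\zeta\le\varepsilon/(2^{d+4}n^{d+1})\le1/(10n)$. The case $\alpha=0$ of (12) gives $|\nu_2|\le e^{3\zeta}|\nu_1|$. Every intermediate measure therefore has mass at most $e^{6n\zeta}|\mu|\le2|\mu|$, and the total error for each $T_\alpha$ is at most $8n\zeta|\mu|$.

The Chebyshev coefficients of $f\in V$ are bounded by $2^d\|f\|_X$, and there are at most $n^d$ of them. The error for $f$ is thus at most $2^{d+3}n^{d+1}\zeta|\mu|\,\|f\|_X\le\varepsilon|\mu|\,\|f\|_X$.

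**Cost of the streaming stage.** This stage uses $O(p^{2d})$ amortized operations per node and $O(p^{2d})$ storage per leaf. Including initialization, it takes $O(M\lambda^{2d})+\widetilde O(n^d)$ operations and $\widetilde O(n^d)$ storage.

**Cost of one cube.** Let $Q$ have level $L$. By Lemma 4.1 and Proposition 3.2, the factor $\mathbf G^{(h)}$ in (4) has $(L/h)^d$ blocks, each with $\widetilde O(h^{d-1})$ rows and columns. Applying this factor or its transpose to one vector costs
$$\widetilde O(L^dh^{d-2}).\tag{13}$$
Applying it or its transpose to $\widetilde O(L^{d-1})$ vectors at once takes, for each block, $\widetilde O((L/h)^{d-1})$ square matrix products of order $\widetilde O(h^{d-1})$. The cost is
$$\widetilde O\big((L/h)^{2d-1}h^{\omega(d-1)}\big)\le\widetilde O\big(L^{2d-1}+L^{\omega(d-1)}\big)\le\widetilde O(L^\gamma).\tag{14}$$
The first inequality uses $1\le h\le L$, and the second uses $d\ge2$ and $2\le\omega\le3$.

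Let $\ell$ be the largest power of two not exceeding $L^{\omega-2}$, so that $1\le\ell\le L$. Split (4) as $\mathbf E_Q=\mathbf{BC}$, where $\mathbf B$ is the product of the factors with $h<\ell$ and $\mathbf C$ is the product of the others. Empty products are identities. The matrix $\mathbf B$ has $m'=\widetilde O(L^d/\ell)$ columns. By (13), applying $\mathbf B$ or $\mathbf B^T$ to a vector costs $c=\widetilde O(L^d\ell^{d-2})$. The choice of $\ell$ gives
$$L^{d-1}c=\widetilde O(L^\gamma),\qquad m'L^{(d-1)(\omega-1)}=\widetilde O(L^\gamma).\tag{15}$$

We now bound the four parts of step 2 of Algorithm 1.

- (a) List the $\widetilde O(L^{d-1})$ functions in $\mathcal N(Q)\cup\mathcal F(Q)$. One at a time, evaluate each at the $\widetilde O(L^d)$ nodes and apply $\mathbf B^T$. Then apply $\mathbf C^T$ to all the results at once. By (14) and (15), this costs $\widetilde O(L^\gamma)$.
- (b) The matrices $\mathbf H_1$ and $\mathbf H_2$ have dimensions $\widetilde O(L^{d-1})$. Their common kernel costs $\widetilde O(L^{\omega(d-1)})$, and $\mathbf Y$ has $k=\widetilde O(L^{d-1})$ columns.
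- (c) Form $\mathbf{CY}$ by (14), and apply Lemma 2.2 to the pair $(\mathbf B,\mathbf{CY})$. By (15), this costs $\widetilde O(L^\gamma)$.
- (d) Lemma 2.2 supplies $\mathbf B_{P*}$. Form $(\mathbf E_Q)_{P*}=\mathbf B_{P*}\mathbf C$ by (14), and compute one more kernel as in (b).

Thus one cube costs $\widetilde O(L^\gamma)$. There are $(n/L)^d$ cubes of level $L$, and $\gamma>d$. Summing over the levels $L\le L_*$ gives $\widetilde O(n^dL_*^{\gamma-d})$ operations.

**Storage.** The matrices $\mathbf G_Q$ of level $L$ occupy $\widetilde O((n/L)^dL^{2d-2})=\widetilde O(n^dL^{d-2})$ storage in total. The workspace for one cube consists of a bounded number of vectors of length $\widetilde O(L^d)$, and of matrices of total size $\widetilde O(m'L^{d-1}+L^{2d-2})=\widetilde O(L^{2d+1-\omega})$. It is reused from cube to cube. Since $L\le L_*\le n$ and $\omega\le3$, all these quantities are $\widetilde O(n^dL_*^{d+1-\omega})$. ∎
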